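\documentclass[preprint,12pt]{elsarticle}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\V}{\mathbb{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Lop}{\mathscr{L}}
\newcommand{\LC}{\mathcal{L}^{C}_{en}}
\newcommand{\LD}{\mathcal{L}^{D}_{en}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\err}{\mathfrak{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\Res}{Res}

\begin{document}

\begin{frontmatter}

\title{Polylogarithmically Many Training Points Suffice for Steep Tanh Networks: Network-Generated Quadrature and Energy-Norm Convergence of ENPINN}
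\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A physics-informed neural network of moderate size needs large weights to resolve a thin layer. The available bounds on the gap between its training loss and its continuous loss then require a number of training points that is algebraic in the inverse layer width. We show that a polylogarithmic number suffices if the points are generated from the hidden weights. For every tanh network of fixed depth and input dimension, with width $W$ and weights bounded by $\Lambda$, we construct a positive quadrature rule with $(W\log(\Lambda/\tau))^{C}$ nodes, in as many bit operations, that gives the loss, its gradient and its Gauss--Newton matrix to within $\tau$. The layers may be interior, curved, moving or intersecting, and no information about them is supplied. We apply the rule to the energy-norm-enhanced PINN (ENPINN) for parabolic convection--diffusion--reaction problems with two parameters $\eps,\mu$, in any dimension and without higher-order compatibility conditions. The training loss bounds the energy-norm error with a constant independent of $\eps$, $\mu$ and the weights. With $(\eta^{-1}\log(3/\eps))^{C}$ neurons and training points, every near-minimizer has error $O(\eta)$. In contrast, a scheme that sees only finite-precision point values of the network and its derivatives, such as residual-based adaptive sampling, needs algebraically many points or neurons to certify this accuracy. For networks whose steepness lies in the first layer we also give a closed-form sampler with explicit exponents.
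\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Physics-informed neural networks (PINNs) \cite{raissi} approximate the solution of a partial differential equation by minimizing its residual at finitely many training points. Their error analysis has three parts \cite{mishra,deryck}. A network with small continuous loss must exist, the continuous loss must control the error, and the training loss must be close to the continuous loss. The third part is a question about quadrature. It is known to fail when the network can vary between the training points \cite{rivera,doumeche}.

Singularly perturbed problems make this question acute, because there the network is meant to vary rapidly. Weighted residuals \cite{fhj}, variable scaling \cite{vspinn} and gradient enhancement \cite{gpinn} have been proposed to improve training on steep solutions. On the approximation side, expression rates that are uniform in the perturbation parameter are known for two-point problems \cite{osx,rsx}. Maity, Das, Patawari and Jagtap \cite{enpinn} recently introduced ENPINN, whose loss contains the residual multiplied by a test function, together with the spatial gradient of this product. Their aim is energy-norm accuracy without knowledge of the position or width of the layers. Their estimates contain quadrature errors whose constants are taken to be independent of the perturbation parameters, and they name moving layers and solution-adapted test operators as directions for further work.

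Whether the number of training points can really be kept small is the subject of this paper. The quadrature bounds of \cite{mishra,deryck} involve derivatives of the network, so they grow algebraically with its steepness. Residual-based sampling \cite{wu} and adaptive quadrature for networks \cite{magueresse,badianori} are effective in practice. Certified bounds for residuals have been obtained by bound propagation \cite{eiras} and by interval arithmetic \cite{gmp}. The latter work of Gr\"undler, Maibaum and Petersen is closest to ours in purpose. It refines axis-parallel boxes, and algebraically many such boxes are needed to resolve even one thin oblique layer. Gauss orders are predicted from the weights of shallow networks in \cite{gie}, and network quadrature is reduced to model counting in \cite{fgz}. We know of no earlier bound on the cost of evaluating a PINN loss that is polylogarithmic in the size of the weights.

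We obtain such a bound by reading the layers off the weights. The network is replaced by a rational function of polylogarithmic degree, and nested Gauss rules are graded towards the complex roots of the iterated discriminants of its denominator. Several ingredients have a history. The rational approximation follows Newman \cite{newman}, whose construction Telgarsky \cite{telgarsky} applied to ReLU networks. Iterated discriminants come from cylindrical algebraic decomposition \cite{collins} and are used for quadrature on implicit domains by Saye \cite{saye}. Iterated adaptive integration with polylogarithmic cost is used for Brillouin zone integrals in \cite{kaye}, and high-precision volumes of semialgebraic sets are computed in \cite{lairez}. The control of moving roots by function theory on a disc is an idea from the analytic parametrizations of Yomdin \cite{yomdin} and of Binyamini and Novikov \cite{bn}. We give a direct argument that yields the nested rule and its bit complexity.

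The contributions are the following.
\begin{itemize}
\item For every tanh network of fixed depth we construct one rule that integrates all polynomials of a given degree in the inputs and the hidden neurons. Its size and cost are polynomial in the width and the degree, and polylogarithmic in the weights and the accuracy (Theorem \ref{th:quad}). The gap between training loss and continuous loss is therefore small on the whole parameter set (Theorem \ref{th:gap}).
\item We deduce a fully discrete energy-norm theory of ENPINN for all $0<\eps\le1$ and $0\le\mu\le1$. It consists of an a posteriori bound for every network (Theorem \ref{th:apost}) and convergence of all near-minimizers, with width and number of points polylogarithmic in $1/\eps$ (Theorem \ref{th:conv}).
\item We show that this cannot be achieved from finite-precision point values, however adaptively the points are chosen (Theorem \ref{th:lower}). The proof uses the hidden-bump argument of \cite{berner,grohs}.
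\item We give a closed-form random rule whose size is polylogarithmic in the first-layer weights, with small explicit exponents (Theorem \ref{th:sampler}).
\end{itemize}

Section \ref{sec:problem} states the problem, and Section \ref{sec:form} defines the loss and the training points. Section \ref{sec:bounds} contains the quadrature and existence theorems, and Section \ref{sec:error} the error estimates. Section \ref{sec:compare} compares sampling strategies, and Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Mathematical Formulation of the Governing Problem}\label{sec:problem}

Let $d\ge1$, $D=d+1$, $\Omega_s=(0,1)^d$ and $\Omega=\Omega_s\times(0,1)$, and write $z=(x,t)$. The parabolic boundary $\Gamma$ consists of the $2d$ lateral faces of $\Omega$ and the face $t=0$. We consider the problem of \cite{enpinn} in $d$ space dimensions:
\begin{equation}\label{eq:pde}
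\begin{cases}
\Lop u:=u_t-\eps\Delta u+\mu\,a(x)\cdot\nabla u+b(x)u=f(x,t)&\text{in }\Omega,\\
u=\xi(x)&\text{on }\Gamma,
\end{cases}
\end{equation}
where $0<\eps\le1$ and $0\le\mu\le1$. The data $a,b,f,\xi$ are real analytic near $\overline\Omega$, with $a_i\ge\alpha_0>0$, $b\ge0$ and $\xi=0$ on $\partial\Omega_s$. No further compatibility is assumed. The solution belongs to $H^1(\Omega)$. Depending on $\mu^2/\eps$, it can have boundary and corner layers of widths $\sqrt\eps$, $\mu$ or $\eps/\mu$, as well as interior layers issuing from the inflow edges.

Throughout, $\nabla$ is the spatial gradient, $\|\cdot\|$ is the norm of $L^2(\Omega)$, and the energy norm is
\[
\|v\|_E^2=\|v\|^2+\eps\|\nabla v\|^2 .
\]
Positive constants $C,c$ may depend on $d$, on the data and on the depth of the network. They never depend on $\eps$, $\mu$, the width, the weights or the tolerances. For a polynomial $\Phi$, we write $|\Phi|_1$ for the sum of the absolute values of its coefficients.

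\section{Formulation of ENPINN with Network-Generated Training Points}\label{sec:form}

\subsection{Architecture}
A network with $H$ hidden layers of width $W\ge D$ is given by
\[
\yy^0=z,\qquad \yy^l=\tanh(\mathcal W^l\yy^{l-1}+\mathbf b^l)\quad(1\le l\le H),\qquad u_{N,p}=\mathcal W^{H+1}\yy^H+\mathbf b^{H+1}.
\]
For $\Lambda\ge3$, let $\PP(H,W,\Lambda)$ be the set of parameters $p$ whose weights and biases all lie in $[-\Lambda,\Lambda]$. We write $\yy_p=(\yy^1,\dots,\yy^H)$ for the vector of hidden outputs.

\subsection{Residuals and Loss Function}
Put $\phi_i=x_i(1-x_i)$. As test function we take the approximate distance function (compare \cite{sukumar})
\begin{equation}\label{eq:V}
\V=\Big(\sum_{i=1}^d\frac1{\phi_i}\Big)^{-1}=\Big(\sum_{i=1}^d\Big(\frac1{x_i}+\frac1{1-x_i}\Big)\Big)^{-1}.
\end{equation}
It satisfies $\V\le\operatorname{dist}(x,\partial\Omega_s)$ and $|\nabla\V|\le1$. Let $\mathcal V$ be the set of products of two of the functions $1,\V,\partial_1\V,\dots,\partial_d\V$. Every $\omega\in\mathcal V$ is bounded by $1$ and is a polynomial divided by $Q_*=(\sum_i\prod_{l\ne i}\phi_l)^4$.

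The residuals are
\[
\N_{res,p}=\Lop u_{N,p}-f,\qquad \N_{int,p}=\V\,\N_{res,p},\qquad \N_{\Gamma,p}=(u_{N,p}-\xi)|_\Gamma ,
\]
and the continuous loss is
\begin{equation}\label{eq:loss}
\LC(p)=\|\N_{int,p}\|^2+\|\nabla\N_{int,p}\|^2+\|\N_{\Gamma,p}\|^2_{H^1(\Gamma)} .
\end{equation}
The last norm is taken face by face. The interior terms are those of \cite{enpinn}. The tangential derivatives on $\Gamma$ are added for the stability estimate; the quadrature results hold with or without them.

The loss is a sum of a fixed number of integrals $\int\N_\iota^2$, each over $\Omega$ or over a face. With $\mathbf n_\iota=(\N_\iota,\partial_p\N_\iota)$, set
\[
\GG^C(p)=\sum_\iota\int\mathbf n_\iota\mathbf n_\iota^{T}.
\]
The entries of this matrix are the loss, half of its gradient, and its Gauss--Newton matrix.

\subsection{Algorithm for the Training Points}\label{subsec:alg}
The algorithm has three integer parameters $\ell,K,M$, which are fixed in the proofs. Put $\kappa=2^{-3K}$.

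\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item \emph{Rational surrogate.} Round the hidden weights and biases towards zero to multiples of $4^{-\ell}$, and replace $\tanh$ by the rational function $r_\ell$ of \eqref{eq:r}. This gives rational hidden outputs $\tilde\yy_p$. Clearing denominators layer by layer gives a common denominator $Q_p\in\mathbb Z[z]$, which is positive on $\mathbb R^D$.

\item \emph{Elimination.} Put $Q_D=Q_*Q_p$. For $j=D,\dots,1$, let $A_j\in\mathbb Z[z_1,\dots,z_j]$ be the primitive squarefree part of $z_j(1-z_j)Q_j$, and let
\[
Q_{j-1}=\Res_{z_j}(A_j,\partial_{z_j}A_j).
\]
This resultant is not the zero polynomial, because $A_j$ is squarefree.

\item \emph{Graded rule for a univariate polynomial $A$.} Start from $[0,1]$. Accept an interval $J$ with midpoint $y$ if
\begin{equation}\label{eq:test}
\sum_{i\ge1}\frac{|A^{(i)}(y)|}{i!}\,(M|J|)^i<\frac{|A(y)|}2 .
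\end{equation}
Otherwise discard $J$ if $|J|=\kappa$, and bisect it if $|J|>\kappa$. On each accepted interval place a scaled copy of the $M$-point Gauss--Legendre rule of $[0,1]$, whose nodes and weights have been rounded down to multiples of $\kappa$.

\item \emph{Nesting.} Choose the nodes $z_1$ by Step 3 for $A_1$. For each of them choose the nodes $z_2$ by Step 3 for $A_2(z_1,\cdot)$, and continue up to $z_D$. Multiply the weights.
\end{enumerate}

After nodes of weight zero are dropped, the result is a rule $\Q_p[F]=\sum_\nu w_\nu F(z^\nu)$ with nodes in $\Omega$, $w_\nu>0$ and $\sum_\nu w_\nu\le1$. The restriction of the network to a face is a network in $d$ variables with weight bound $2\Lambda$, and there we use the same algorithm with $Q_*=1$ and $\mathcal V=\{1\}$. The training loss $\LD(p)$ and the matrix $\GG^D(p)$ are obtained by replacing each integral by the corresponding rule. Thus the training points move with $p$. They are not differentiated when $\GG^D(p)$ is formed.

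\section{Bounds for the Quadrature Rule and for the Loss}\label{sec:bounds}

\subsection{Quadrature Bound}
The following theorem is the main result. It does not refer to any differential equation.

\begin{theorem}\label{th:quad}
Let $H,k\ge1$ and $0<\tau\le1$. The integers $\ell,K,M$ can be chosen, depending only on $d,H,W,\Lambda,k,\tau$, so that the following holds for every $p\in\PP(H,W,\Lambda)$. The rule $\Q_p$ has at most
\[
\big(HkW\log(\Lambda/\tau)\big)^{C_dH}
\]
nodes and is computed from the rounded hidden parameters in at most this many bit operations, where $C_d$ depends only on $d$. For every $\omega\in\mathcal V$ and every real polynomial $\Phi$ of degree at most $k$,
\[
\Big|\int_\Omega\omega\,\Phi(z,\yy_p(z))\,dz-\Q_p\big[\omega\,\Phi(z,\yy_p(z))\big]\Big|\le\tau\,|\Phi|_1 .
\]
The same holds on each face.
\end{theorem}
\begin{proof}
See \ref{app:quad}.
\end{proof}

\begin{remark}
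For finitely many integrands, a small positive rule exists by Carath\'eodory's theorem, but that argument starts from the values of the integrals. Theorem \ref{th:quad} finds the nodes from the weights alone, without examining the domain on the scale of the layers.
\end{remark}

\subsection{Existence of Networks with Small Loss}
Since only $\log\Lambda$ enters Theorem \ref{th:quad}, we can afford very large weights in the existence theorem.

\begin{theorem}\label{th:exist}
Let $H\ge3$. There is a constant $C_0$ such that, for all $0<\eta\le1/2$, $0<\eps\le1$ and $0\le\mu\le1$, the conditions
\begin{equation}\label{eq:size}
W\ge\big(\eta^{-1}\log(3/\eps)\big)^{C_0},\qquad \log\Lambda\ge\big(\eta^{-1}\log(3/\eps)\big)^{C_0}
\end{equation}
imply that some $\hat p\in\PP(H,W,\Lambda)$ has $\LC(\hat p)\le\eta^2$. If $a$ is a polynomial, the first condition can be replaced by $W\ge\eta^{-C_0}$.
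\end{theorem}
\begin{proof}
See \ref{app:exist}.
\end{proof}

\section{Error Estimation and Convergence}\label{sec:error}

\subsection{The Gap between Training Loss and Continuous Loss}

\begin{theorem}\label{th:gap}
Let $0<\tau\le1$. The integers $\ell,K,M$ can be chosen, independently of $p$, $\eps$ and $\mu$, so that the rules have at most $(W\log(\Lambda/\tau))^C$ nodes in total, are computed in at most this many bit operations, and satisfy
\[
\sup_{0<\eps\le1,\ 0\le\mu\le1}\ \ \sup_{p\in\PP(H,W,\Lambda)}\big|\LC(p)-\LD(p)\big|\le\tau .
\]
The same bound holds for every entry of $\GG^C(p)-\GG^D(p)$.
\end{theorem}
\begin{proof}
Since $\tanh'=1-\tanh^2$, the chain rule expresses each first derivative of a hidden output, with respect to $z$ or $p$, as $\Phi(z,\yy_p)$ with $\deg\Phi\le C$ and $|\Phi|_1\le(W\Lambda)^C$. By iteration, the same is true of each derivative of $u_{N,p}$ of order at most one in $p$ and at most three in $z$.

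For $m\ge1$, truncated Chebyshev series approximate the analytic data to within $e^{-m}$ in $C^1(\overline\Omega)$ by polynomials of degree at most $Cm$ with $|\cdot|_1\le e^{Cm}$. Substituting them changes each integrand in $\GG^C$ by at most $(W\Lambda)^Ce^{-m}$ at every point. All the domains and all the rules have mass at most one. Hence, for $m=\lceil C\log(W\Lambda/\tau)\rceil$, the entries of $\GG^C$ and $\GG^D$ change by at most $\tau/4$.

After the substitution, each integrand is a sum of boundedly many terms $\omega\Phi(z,\yy_p)$ with $\omega\in\mathcal V$, $\deg\Phi\le Cm$ and $|\Phi|_1\le e^{Cm}$, uniformly in $\eps,\mu\le1$. Apply Theorem \ref{th:quad} with $k=\lceil Cm\rceil$ and tolerance $e^{-C'm}$, where $C'$ is large enough.
\end{proof}

Once these points have been found, they can be thinned to a number that does not depend on the steepness at all.

\begin{corollary}\label{cor:thin}
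Let $n_p$ be the number of parameters. For each $p$ one can keep at most $Cn_p$ of the training points and reweight them, separately for each term of the loss, so that the resulting matrix $\GG^S(p)$ satisfies $\frac12\GG^D(p)\preceq\GG^S(p)\preceq2\,\GG^D(p)$.
\end{corollary}
\begin{proof}
By \cite{bss}, for any finite family $v_\nu\in\mathbb R^n$ there are $s_\nu\ge0$, at most $9n$ of them nonzero, such that $\frac12\sum v_\nu v_\nu^T\preceq\sum s_\nu v_\nu v_\nu^T\preceq2\sum v_\nu v_\nu^T$. Apply this to $v_\nu=\sqrt{w_\nu}\,\mathbf n_\iota(z^\nu)$ for each $\iota$.
\end{proof}

\subsection{Error Estimate in the Energy Norm}
The next bound applies to every network, however it was trained.

\begin{theorem}\label{th:apost}
With the rules of Theorem \ref{th:gap}, for all $0<\eps\le1$, $0\le\mu\le1$ and $p\in\PP(H,W,\Lambda)$,
\[
\|u-u_{N,p}\|_E^2\le C\big(\LD(p)+\tau\big).
\]
\end{theorem}
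\begin{proof}
See \ref{app:error}.
\end{proof}

\begin{remark}
The error equation in \cite{enpinn} is written with $\N_{int,p}$ as its source, whereas the source is $\N_{res,p}$. For the test function \eqref{eq:V}, Hardy's inequality bounds $\N_{res,p}$ by the gradient term of the loss. The remainder of our stability argument is the standard energy method, and the estimates of \cite{enpinn} are not used.
\end{remark}

\begin{theorem}\label{th:conv}
Let $H\ge3$, $0<\eta\le1/2$, $0<\eps\le1$ and $0\le\mu\le1$. Take the smallest $W\ge D$ and $\Lambda\ge3$ satisfying \eqref{eq:size}, and take $\tau=\eta^2$ in Theorem \ref{th:gap}. Then the number of parameters, the number of training points and the cost of generating these points are at most $(\eta^{-1}\log(3/\eps))^C$. Every $p^*\in\PP(H,W,\Lambda)$ with $\LD(p^*)\le\inf_p\LD(p)+\eta^2$ satisfies
\[
\|u-u_{N,p^*}\|_E\le C\eta .
\]
\end{theorem}
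\begin{proof}
The counts follow from Theorem \ref{th:gap}. Theorems \ref{th:exist} and \ref{th:gap} give $\LD(p^*)\le\LD(\hat p)+\eta^2\le3\eta^2$. Now apply Theorem \ref{th:apost}.
\end{proof}

\begin{remark}
The same proof applies to the thinned loss of Corollary \ref{cor:thin}. If $a$ is a polynomial, the width and the number of retained points can then both be taken at most $\eta^{-C}$, independently of $\eps$ and $\mu$. Only the weight bound and the work of finding the points depend on $\eps$.
\end{remark}

\subsection{Extension to Systems and to the Burgers Equation}
The proof of Theorem \ref{th:gap} uses only that the residual is a polynomial, with analytic coefficients, in the network and its derivatives. It therefore applies unchanged to coupled linear systems with analytic data, and to the Burgers problem
\begin{equation}\label{eq:burgers}
u_t-\eps\Delta u+u\sum_{i=1}^d\partial_iu=0\quad\text{in }\Omega,\qquad u=\xi\quad\text{on }\Gamma,
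\end{equation}
whose interior layers form and move at places not known in advance. For \eqref{eq:burgers} we use the trial function $v_p=\xi+t\,\phi_1\cdots\phi_d\,u_{N,p}$, so that the boundary term of the loss vanishes, and we let $\N_{res,p}$ be its residual.

\begin{theorem}\label{th:burgers}
Let $u$ solve \eqref{eq:burgers}, and let $0<\eta\le1$. With rules of at most $(W\log(\Lambda/(\eps\eta)))^C$ nodes, every $p\in\PP(H,W,\Lambda)$ satisfies
\[
\|u-v_p\|_E^2\le C\big(\eps^{-d-1}\LD(p)+\eta^2\big).
\]
\end{theorem}
\begin{proof}
See \ref{app:error}.
\end{proof}

Here the stability constant depends on $\eps$, but it enters the number of training points only through its logarithm.

\section{Comparison of Sampling Strategies}\label{sec:compare}

\subsection{Sampling Driven by Point Values}
A \emph{pointwise scheme} with budget $N\ge1$ knows the problem \eqref{eq:pde} but not the weights. It selects at most $N$ points of $\overline\Omega$, one after another and possibly at random. At each point it receives the values of the network and of its $z$-derivatives up to order three, with errors of at most $e^{-\sqrt\Lambda}$. It then accepts or rejects the network. Testing a training loss on a fixed grid, on random points or on residual-adapted points is such a scheme. We call the scheme \emph{reliable} on a class if, whatever the errors in the values, it accepts each member with $\|u-u_{N,p}\|_E>1$ with probability at most $1/4$.

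\begin{theorem}\label{th:lower}
Suppose that a pointwise scheme is reliable on $\PP(H,W+2,\Lambda)$. Suppose also that, given exact values, it accepts some network $v$ from $\PP(H,W,\Lambda)$ with probability at least $3/4$. Then $N\ge c\sqrt\Lambda$.

Moreover, let $\mu=1$, $a=(1,\dots,1)$, $b=f=1$, $\xi=0$ and $\eps\le1/2$. There is $c_0>0$ such that, if also $\|u-v\|_E\le c_0$, then
\[
WN^2\ge c\,\eps^{-1/(2H+2)} .
\]
\end{theorem}
\begin{proof}
See \ref{app:sampling}.
\end{proof}

Thus a guarantee like that of Theorems \ref{th:apost} and \ref{th:conv} is not available to any pointwise scheme.

\subsection{A Closed-Form Sampler}
In shallow networks, and in networks with scaled inputs \cite{vspinn}, the steepness is carried by the first layer. Then no elimination is needed. Let $B\ge1$ bound the absolute row sums of $\mathcal W^2,\dots,\mathcal W^H$. Let $q_1,\dots,q_{W+2D}$ be the following affine functions of $z$: the $W$ pre-activations of the first layer, and $e^\ell z_i$ and $e^\ell(1-z_i)$ for $1\le i\le D$.

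One draw consists of choosing a set $I$ of $D$ indices and a point $s\in[-\ell-1,\ell+1]^I$, both uniformly, and solving the linear system
\[
q_i(z)=\sinh s_i,\qquad i\in I .
\]
The draw is kept if the system is nonsingular and $z\in\Omega_\ell:=[e^{-\ell},1-e^{-\ell}]^D$. Out of $N$ independent draws, each kept point receives the weight $1/(N\varrho(z))$, where
\[
\varrho(z)=\binom{W+2D}{D}^{-1}(2\ell+2)^{-D}\sum_IJ_I(z),\qquad
J_I(z)=\frac{|\det(\nabla_zq_i)_{i\in I}|}{\prod_{i\in I}\sqrt{1+q_i(z)^2}} .
\]
The faces are treated in the same way. Let $\mathcal L^R_{en}(p)$ be the resulting training loss. This rule combines the sinh transformation \cite{johnston} with importance sampling from a density that dominates the normalized squared residual, as in \cite{cohen}.

\begin{theorem}\label{th:sampler}
Let $p\in\PP(H,W,\Lambda)$, $0<\tau\le1$ and $0<\delta<1$. For a sufficiently large $C$, let $\ell=\lceil C\log(W\Lambda/\tau)\rceil$ and
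\[
N\ge C\,\big(WB^{H-1}\ell^2\big)^{D}\log(2/\delta).
\]
Then, for any given $\eps$ and $\mu$, with probability at least $1-\delta$,
\[
\big|\mathcal L^R_{en}(p)-\LC(p)\big|\le\tfrac12\LC(p)+\tau
\qquad\text{and}\qquad
\|u-u_{N,p}\|_E^2\le C\big(\mathcal L^R_{en}(p)+\tau\big).
\]
\end{theorem}
\begin{proof}
See \ref{app:sampling}.
\end{proof}

\section{Conclusions}\label{sec:concl}
The number of training points that a steep network needs depends on how the points are chosen.
\begin{itemize}
\item If they are chosen from finite-precision point values, algebraically many are necessary.
\item If they are generated from the hidden weights, polylogarithmically many are sufficient, for every tanh network of fixed depth and every geometry of its layers.
\item With such points, ENPINN has a parameter-uniform a posteriori bound and converges in the energy norm in all regimes of $\eps$ and $\mu$.
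\end{itemize}
The results have limitations. The exponent $C_dH$ is large, so the general algorithm is a complexity result rather than a practical method, and we report no computations. The convergence rate proved here is algebraic in $\eta$. We also do not show that an optimizer reaches a near-minimizer, although Theorem \ref{th:gap} supplies accurate gradients and Theorem \ref{th:apost} checks the outcome. It would be useful to find a rule as simple as that of Theorem \ref{th:sampler} whose size is polylogarithmic in the weights of all layers.

\appendix

\section{Proof of the Quadrature Bound}\label{app:quad}

In this appendix all constants depend only on $d$. We treat $\Omega$; the proof for a face is identical.

\subsection*{Sizes}
For a nonzero integer polynomial $A$ in at most $D$ variables, put $\size A=\deg A+\log|A|_1$. Size is subadditive on products, and $|A|\le e^{\size A}$ on the polydisc $\{|z_i|\le2\}$. The Mahler measure $\mathrm M$ is multiplicative, is at least $1$ on nonzero integer polynomials, and satisfies $\mathrm M(A)\le|A|_1\le2^{D\deg A}\mathrm M(A)$ \cite{mahler}. Hence every divisor of $A$ in $\mathbb Z[z]$ has size at most $C\size A$. Writing resultants as Sylvester determinants, we see that all polynomials in Step 2 have size at most $(2+\size Q_D)^C$.

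From now on, $K$ is an integer that bounds all these sizes and exceeds a sufficiently large constant. If $B$ divides $Q_j$ in $\mathbb Z[z]$, then the primitive part of $B$ divides $A_j^K$, with a cofactor of size at most $CK^2$. Therefore, for $S\ge K$ and $z$ in the polydisc,
\begin{equation}\label{eq:div}
|A_j(z)|\ge e^{-S}\ \text{ and }\ B\mid Q_j\qquad\Longrightarrow\qquad|B(z)|\ge e^{-CS^2}.
\end{equation}
We also use that the leading coefficient of $A_j$ with respect to $z_j$ divides $Q_{j-1}$.

\subsection*{Partial integrals}
Let $F=P/Q_D^k$, where $P$ is a real polynomial, $\deg P\le K$, $k\le K$, and $|F|\le1$ on $\Omega$. Put
\[
F_j(z_1,\dots,z_j)=\int_{(0,1)^{D-j}}F\,dz_{j+1}\cdots dz_D .
\]
These functions are continuous on $(0,1)^j$ and bounded by $1$. An \emph{$S$-disc of level $j$} is a holomorphic map $\gamma$ from $\{|s|<1\}$ to $\{z\in\mathbb C^j:|z_i|\le2\}$ that maps $(-1,1)$ into $(0,1)^j$ and satisfies $|A_j\circ\gamma|\ge e^{-S}$.

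\begin{lemma}\label{lem:disc}
For $1\le j\le D$ there is a constant $C_j\ge1$ with the following property. If $S\ge K$ is an integer and $\gamma$ is an $S$-disc of level $j$, then on the real interval $|s|\le S^{-C_j}$ the function $F_j\circ\gamma$ is within $e^{-S}$ of a polynomial of degree at most $S^{C_j}$.
\end{lemma}

\begin{proof}
We use downward induction on $j$. On the cube $|P|\le e^{K^2}$, so $|P|\le e^{CK^2}$ on the polydisc by the Bernstein--Walsh inequality in each variable. By \eqref{eq:div}, for $j=D$ the function $F\circ\gamma$ is holomorphic and bounded by $e^{CS^3}$. A Taylor polynomial of degree $C'S^3$ approximates it as required on $|s|\le1/2$.

Assume the claim at level $j\ge2$, and let $\gamma$ be an $S$-disc of level $j-1$.

\emph{The roots move slowly relative to each other.} Write
\[
A_j(\gamma(s),y)=\lambda(s)\prod_{i=1}^m(y-\zeta_i(s)),\qquad
Q_{j-1}(\gamma(s))=\pm\lambda(s)^{2m-1}\prod_{i\ne l}(\zeta_i(s)-\zeta_l(s)),
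\]
where $2\le m\le K$. By \eqref{eq:div}, both $|\lambda|$ and $|Q_{j-1}\circ\gamma|$ are at least $e^{-CS^2}$. The roots are therefore simple and can be labelled holomorphically on the disc. Two of them are the constants $0$ and $1$. The coefficients of $A_j(\gamma(s),\cdot)$ are bounded by $e^K$, so Cauchy's bound gives $|\zeta_i|\le e^{CS^2}$. The product formula then gives $\big|\log|\zeta_i-\zeta_l|\big|\le CS^4$ for $i\ne l$.

By the gradient estimate for harmonic functions, the logarithmic derivative of $\zeta_i-\zeta_l$ is bounded by $CS^4$ on $|s|\le1/2$. Put $\delta_i(s)=\zeta_i(s)-\zeta_i(0)$. It follows that for some $r=S^{-C}\le1/2$,
\begin{equation}\label{eq:motion}
|\delta_i(s)-\delta_l(s)|\le\frac{|\zeta_i(0)-\zeta_l(0)|}{4m}\qquad(|s|\le r).
\end{equation}

\emph{The interval of integration can follow the roots.} For real $y$ put $\rho_i=|y-\zeta_i(0)|$ and $\rho=\min_i\rho_i$. Using Shepard's inverse-distance weights, define
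\[
\sigma_i(y)=\frac{\rho_i^{-2}}{\sum_l\rho_l^{-2}},\qquad h(y,s)=y+\sum_i\sigma_i(y)\,\delta_i(s).
\]
Since the roots are distinct, the $\sigma_i$ extend smoothly to all real $y$. They satisfy $\sum_i\sigma_i=1$, $\sigma_i\rho_i\le\rho$ and $|\sigma_i'|\le4\sigma_i/\rho$. For every $l$ and $|s|\le r$, \eqref{eq:motion} gives
\begin{equation}\label{eq:follow}
\big|(h-\zeta_l(s))-(y-\zeta_l(0))\big|\le\sum_i\sigma_i|\delta_i-\delta_l|\le\frac1{4m}\sum_i\sigma_i(\rho_i+\rho_l)\le\frac{\rho_l}2 .
\end{equation}
Taking $l$ with $\rho_l=\rho$ and using $\sum_i\sigma_i'=0$, we also get
\[
|\partial_yh-1|=\Big|\sum_i\sigma_i'(\delta_i-\delta_l)\Big|\le2 .
\]
Applied to the roots $0$ and $1$, \eqref{eq:follow} gives $|h-y|\le\frac12\min(y,1-y)$ for $y\in[0,1]$. For real $s$, complex conjugation permutes the roots by a permutation that does not depend on $s$, and conjugate roots have equal weights $\sigma_i$. Hence $h$ is then real. It maps $(0,1)$ into itself and fixes the endpoints, so
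\begin{equation}\label{eq:subst}
F_{j-1}(\gamma(s))=\int_0^1F_j\big(\gamma(s),h(y,s)\big)\,\partial_yh(y,s)\,dy\qquad(-r<s<r).
\end{equation}
This substitution does not require $h$ to be monotone.

\emph{Each integrand is close to a polynomial in $s$.} The points $y$ with $\rho<e^{-3S}$ contribute at most $6me^{-3S}$ to \eqref{eq:subst}. For any other $y$, \eqref{eq:follow} gives
\[
|A_j(\gamma(s),h(y,s))|\ge e^{-CS^2}(e^{-3S}/2)^m\qquad(|s|\le r).
\]
Thus $s\mapsto(\gamma(rs),h(y,rs))$ is an $S'$-disc of level $j$, for an integer $S'$ with $3S\le S'\le CS^2$ that does not depend on $y$. Work on the real interval $|s|\le r(S')^{-C_j}$. By the induction hypothesis, the first factor in \eqref{eq:subst} is within $e^{-3S}$ of a polynomial of degree at most $(S')^{C_j}$. The second factor is holomorphic and bounded by $3$ on $|s|<r$, so it is within $3e^{-3S}$ of its Taylor polynomial of degree $5S$. Their product is within $Ce^{-3S}$ of a polynomial of degree at most $(S')^{C_j}+5S$.

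The uniform distance to the polynomials of a given degree is a continuous seminorm, so this bound can be integrated over $y$. The total error is at most $CKe^{-3S}\le e^{-S}$. This proves the claim at level $j-1$ for a large enough $C_{j-1}$.
\end{proof}

\begin{lemma}\label{lem:rational}
There is an integer constant $C_*$ such that, for $M=K^{C_*}$, Steps 2--4 produce at most $K^C$ nodes in at most $K^C$ bit operations, and $|\int_\Omega F-\Q_p[F]|\le e^{-K}$ for every $F$ as above.
\end{lemma}

\begin{proof}
Consider Step 3 for a polynomial $A$ of degree $m\le K$, with leading coefficient $\lambda$ and $A(0)=A(1)=0$. Let $\rho(y)$ be the distance from $y$ to its roots. The left side of \eqref{eq:test} is at most $|A(y)|\big((1+M|J|/\rho(y))^m-1\big)$. Hence $J$ is accepted whenever $\rho(y)>3mM|J|$, and at most $7m^2M$ intervals of each length fail the test. There are therefore at most $CK^3M$ accepted intervals, and the discarded ones have total length at most $7K^2M\kappa$.

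If $J$ is accepted, then $|A|\ge|A(y)|/2>0$ on the disc $|\zeta-y|\le M|J|$. This disc contains neither $0$ nor $1$, and $\rho(y)\ge\kappa$. Consequently
\begin{equation}\label{eq:accepted}
|A(\zeta)|\ge\tfrac12|\lambda|\kappa^K\qquad(|\zeta-y|\le M|J|).
\end{equation}

Put $A_0=1$ and $S_0=2K$. Suppose that $z'=(z_1,\dots,z_{j-1})$ has been chosen in Step 4 and that $|A_{j-1}(z')|\ge e^{-S_{j-1}}$. By \eqref{eq:div}, the leading coefficient of $A_j(z',\cdot)$ has modulus at least $e^{-CS_{j-1}^2}$. By \eqref{eq:accepted}, for each accepted $J$ the map
\[
\gamma(s)=(z',\,y+M|J|s)
\]
is an $S_j$-disc of level $j$, with $S_j=\lceil CS_{j-1}^2\rceil$. In particular, $|A_j|\ge e^{-S_j}$ at the new nodes. By induction, all these maps are $S$-discs with $S=S_D\le K^C$, and $S$ does not depend on $M$.

Choose $C_*$ so that $M\ge S^{C_j}$ for all $j$. The interval $J$ corresponds to $|s|\le1/(2M)$. By Lemma \ref{lem:disc}, $F_j(z',\cdot)$ is within $e^{-2K}$ on $J$ of a polynomial of degree at most $M$, which is bounded by $2$. The Gauss rule is exact for this polynomial, and by Markov's inequality the rounding costs at most $6M^2\kappa|J|$. Thus Step 3, applied to $F_j(z',\cdot)$, returns $F_{j-1}(z')$ with an error of at most
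\[
7K^2M\kappa+6M^2\kappa+2e^{-2K}\le K^Ce^{-2K}.
\]
At each level the weights are nonnegative with sum at most one. The errors of the $D$ levels therefore add up to at most $DK^Ce^{-2K}\le e^{-K}$, since $K$ is large.

There are at most $(CK^3M^2)^D$ nodes, and each coordinate is a dyadic number with at most $6K$ digits. In a fixed number of variables, greatest common divisors, squarefree parts and resultants of integer polynomials are computable in time polynomial in their size. So are approximations, to a prescribed number of digits, of the real roots of a univariate polynomial, and hence the rounded Gauss rule \cite{bpr}. The test \eqref{eq:test} uses only rational arithmetic. The total cost is at most $K^C$.
\end{proof}

\subsection*{The rational surrogate}
Let $q$ be a polynomial with nonnegative coefficients, $q(0)>0$ and $q\ge0$ on $\mathbb R$. Then
\[
R_q(s)=\frac{q(s)-q(-s)}{q(s)+q(-s)}
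\]
has a positive denominator and satisfies $|R_q|\le1$ on $\mathbb R$. This applies to
\[
q_0(s)=(40\ell)!\sum_{i=0}^{40\ell}\frac{s^i}{i!},\qquad q_1(s)=\prod_{i=0}^{2\ell}(s+2^i)^{2\ell},
\]
because Taylor polynomials of even degree of the exponential are positive. Define
\begin{equation}\label{eq:r}
r_\ell=\chi R_{q_0}+(1-\chi)R_{q_1},\qquad \chi(s)=\frac{(2\ell)^{2\ell}}{(2\ell)^{2\ell}+s^{2\ell}} .
\end{equation}
Then $|r_\ell|\le1$ on $\mathbb R$. It is a quotient of integer polynomials of degree at most $C\ell^2$ and size at most $C\ell^3$, with a positive denominator.

For $|s|\le4\ell$, Taylor's formula for $\sinh$ and $\cosh$ gives $|R_{q_0}-\tanh|\le C4^{-\ell}$. For $1\le s\le4^\ell$, all the ratios $|2^i-s|/(2^i+s)$ are at most $1$ and one of them is at most $1/3$, so $q_1(-s)/q_1(s)\le9^{-\ell}$. Hence $|R_{q_1}-\tanh|\le C4^{-\ell}$ for $\ell\le|s|\le4^\ell$. Finally, $1-\chi\le4^{-\ell}$ for $|s|\le\ell$, and $\chi\le4^{-\ell}$ for $|s|\ge4\ell$. Together these bounds give
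\begin{equation}\label{eq:rapprox}
|r_\ell(s)-\tanh s|\le C4^{-\ell}\qquad(|s|\le4^\ell).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:quad}]
Suppose that $4^\ell\ge(W+1)\Lambda$. On $\Omega$, all pre-activations of the surrogate then lie in $[-4^\ell,4^\ell]$. By \eqref{eq:rapprox},
\[
|\tilde\yy^l-\yy^l|_\infty\le W\Lambda\,|\tilde\yy^{l-1}-\yy^{l-1}|_\infty+CW4^{-\ell}.
\]
All arguments of $\Phi$ lie in $[-1,1]$, so
\begin{equation}\label{eq:surr}
|\Phi(z,\tilde\yy_p)-\Phi(z,\yy_p)|\le Ck(W\Lambda)^H4^{-\ell}|\Phi|_1\le\tfrac14\tau|\Phi|_1
\end{equation}
for a suitable integer $\ell\le CH\log(kW\Lambda/\tau)$.

Suppose that the components of $\tilde\yy^{l-1}$ have numerators and a common positive denominator of size at most $\Sigma\ge1$. Each pre-activation of layer $l$ is then a quotient of integer polynomials of size at most $C(\Sigma+\ell)$. Substituting it in $r_\ell$ and clearing denominators gives size at most $C\ell^3\Sigma$, again with a positive denominator. A common denominator for the $W$ neurons gives size at most $CW\ell^3\Sigma$. Thus the product $Q_p$ of the denominators of all layers, and the corresponding numerators, have size at most $(CW\ell^3)^H$.

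It follows that $\omega\Phi(z,\tilde\yy_p)=P/Q_D^k$ with $\deg P\le k(CW\ell^3)^H$, and this function is bounded by $|\Phi|_1$ on $\Omega$. All requirements on $K$, as well as $e^{-K}\le\tau/2$, are met by $K=\lceil(HkW\log(\Lambda/\tau))^{CH}\rceil$. Apply Lemma \ref{lem:rational} to $\omega\Phi(z,\tilde\yy_p)/|\Phi|_1$, and use \eqref{eq:surr} once in the integral and once in the rule.
\end{proof}

\section{Proof of the Existence Theorem}\label{app:exist}

It suffices to obtain a loss of at most $C\eta^2$ for small $\eta$. Put $\rho=\eta^2$, $g=f-\Lop\xi$ and $\|R\|_*=\|R\|+\|\V\nabla R\|$. The derivatives of $g$ are bounded near $\overline\Omega$, uniformly in $\eps$ and $\mu$. The square root of the loss \eqref{eq:loss} is uniformly Lipschitz as a function of the trial function in $C^3(\overline\Omega)$. At $\xi+w$ it is at most $C\mathcal E(w)$, where
\[
\mathcal E(w)=\|\Lop w-g\|_*+\|w\|_{H^1(\Gamma)} .
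\]
We use the simultaneous Jackson theorem \cite{bbl}: for $U\in C^4(\overline\Omega)$ and $n\ge1$ there is a polynomial $\pi$ of degree at most $n$ with $\|U-\pi\|_{C^3}\le Cn^{-1}\|U\|_{C^4}$. We first construct an explicit $w$ with $\mathcal E(w)\le C\eta$.

\medskip\noindent\textbf{Case 1: $\eps\ge\rho^8$.}
Put $\theta=\rho\eps^3$. Let $U$ solve $\Lop U=g$ in the larger cube $(-\theta,1+\theta)^D$, with zero values on its parabolic boundary. Then $U_t$ solves the same equation with source $g_t$, zero lateral values and initial value $g(\cdot,-\theta)\in L^2$. The energy estimates for $U$ and $U_t$ give, on the larger cube,
\[
\|U\|+\|U_t\|+\sqrt\eps\,\big(\|\nabla U\|+\|\nabla U_t\|\big)\le C .
\]
By convexity of the cube and the equation, $\|\nabla^2U\|\le\|\Delta U\|\le C\eps^{-3/2}$ there. The function $U$ and its tangential derivatives vanish on the parabolic boundary of the larger cube. Integrating across the gap of width $\theta$ gives $\|U\|_{H^1(\Gamma)}\le C\sqrt\theta\,\eps^{-3/2}=C\eta$.

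Each point of $\overline\Omega$ is the top centre of a cylinder of radius $\theta$ and duration $\theta^2/\eps\le\theta$ in the larger cube. After this cylinder is scaled to unit size, the equation has unit diffusion and uniformly smooth coefficients. Interior parabolic estimates give $\|U\|_{C^4(\overline\Omega)}\le\theta^{-C}\le\rho^{-C'}$. Let $w=\pi$ be a polynomial of degree at most $\rho^{-C}$ with $\|U-\pi\|_{C^3}\le\rho$. Then $\mathcal E(w)\le C\eta$.

\medskip\noindent\textbf{Case 2: $\eps<\rho^8$.}
Extend $a$ and $b$ smoothly to $\mathbb R^d$, bounded with all derivatives and with $a_i>0$. Let $\chi(x)$ be a cutoff supported in $[\rho,1-\rho]^d$ and equal to $1$ on $[2\rho,1-2\rho]^d$, with $\|\chi\|_{C^n}\le C_n\rho^{-n}$. Let $U$ solve
\[
U_t+\mu a\cdot\nabla U+bU=\chi g,\qquad U(\cdot,0)=0 .
\]
Integration along characteristics gives $\|U\|_{C^n}\le C_n\rho^{-n}$. Since $\V|\nabla\chi|\le C$,
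\[
\|\Lop U-g\|_*\le\|\eps\Delta U\|_*+\|(1-\chi)g\|_*\le C(\eps\rho^{-3}+\sqrt\rho)\le C\eta .
\]
No coordinate decreases along characteristics, so $U$ vanishes on the faces $x_i=0$. If $\mu\le c\rho$ with $c$ small, it also vanishes on the faces $x_i=1$, and we take $w=\pi$ as in Case 1.

Suppose now that $\mu>c\rho$, and put $\delta=\eps/\mu$. Then $\eps\le\delta\le C\rho^7\le1$. The quotient $U/(tx_1\cdots x_d)$ has $C^4$ norm at most $C\|U\|_{C^{4+D}}$. Approximating this quotient, we obtain a polynomial $\pi$ of degree at most $\rho^{-C}$ that is divisible by $tx_1\cdots x_d$ and satisfies $\|U-\pi\|_{C^3}\le\rho$. By analyticity, there is a polynomial field $\hat a$ of degree at most $C\log(3/\eps)$ with $\|a-\hat a\|_{C^3}\le\frac12\alpha_0\eps$. If $a$ is a polynomial, take $\hat a=a$. Use the classical exponential correctors
\[
Y_i=\frac{1-x_i}\delta,\qquad\psi_i=\hat a_iY_i,\qquad E_i=e^{-\psi_i},\qquad w=\pi\prod_{i=1}^d(1-E_i).
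\]
Then $w=0$ on $\Gamma$. With $\mathbf e_i$ the $i$th unit vector, $\nabla\psi_i=-\delta^{-1}\hat a_i\mathbf e_i+Y_i\nabla\hat a_i$, and
\begin{align*}
(\mu a\cdot\nabla-\eps\Delta)E_i=\mu E_i\Big(&\frac{\hat a_i(a_i-\hat a_i)}\delta-2\partial_i\hat a_i-\delta Y_i^2|\nabla\hat a_i|^2\\
&+Y_i\big(2\hat a_i\partial_i\hat a_i-a\cdot\nabla\hat a_i+\delta\Delta\hat a_i\big)\Big).
\end{align*}
This is $E_i$ times a polynomial in $Y_i$ whose coefficients are bounded in $C^1$. The vector $\eps\nabla E_i$ has the same form. For $i\ne l$, the product $\eps\nabla E_i\cdot\nabla E_l$ is $E_iE_l$ times such a polynomial in $Y_i,Y_l$, because $\mathbf e_i\cdot\mathbf e_l=0$. Hence $\Lop(w-\pi)$ is a sum of boundedly many terms
\[
T=\beta\prod_{i\in I}Y_i^{k_i}E_i,\qquad I\ne\emptyset,\quad k_i\le2,\quad\|\beta\|_{C^1}\le C\|\pi\|_{C^3}\le C\rho^{-3}.
\]
Since $\V\le\delta Y_i$ and $\hat a_i\ge\alpha_0/2$, we have $|T|+\V|\nabla T|\le C\rho^{-3}e^{-\alpha_0Y_i/4}$ for $i\in I$. Therefore $\|\Lop(w-\pi)\|_*\le C\rho^{-3}\sqrt\delta\le C\eta$, and again $\mathcal E(w)\le C\eta$.

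\medskip\noindent\textbf{Realization by a network.}
Let $\hat\xi$ be a polynomial of degree at most $C/\eta$ with $\|\xi-\hat\xi\|_{C^3}\le\eta$. The polynomials $\hat\xi,\pi,\psi_i$ have degree at most $X$ and coefficients at most $e^X$, where $X=(\eta^{-1}\log(3/\eps))^C$. It remains to approximate $\hat\xi+w$ to within $\eta$ in $C^3$.

For $\lambda\ge1$, the function
\[
\tfrac12e^{2\lambda}\big(1+\tanh(s/2-\lambda)\big)=\frac{e^s}{1+e^{s-2\lambda}}
\]
differs from $e^s$ by at most $Ce^{-2\lambda}$ in $C^3((-\infty,1])$. So one neuron represents one exponential. Next consider a polynomial in a fixed number $m$ of variables, with degree $n\le X$ and coefficients at most $e^X$, on the box $|s_i|\le e^{CX}$. Replacing each $s_i$ by $(e^{hs_i}-1)/h$ turns it into a combination of at most $(n+1)^m$ exponentials of linear forms. Take $h=\exp(-X^{C'})$ and then $\lambda=X^{C''}$, with large constants. We obtain one hidden layer of at most $(n+1)^m$ neurons, with weights at most $\exp(X^C)$, that approximates the polynomial to within $\exp(-X^2)$ in $C^3$.

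Use the first hidden layer for $\hat\xi,\pi,\psi_1,\dots,\psi_d$. Use the second to reproduce $\hat\xi$ and $\pi$ and to form $E_i=e^{-\psi_i}$, noting that $\psi_i\ge0$. Use the third for the fixed polynomial $\hat\xi+\pi\prod_i(1-E_i)$ in these $d+2$ quantities. When $w=\pi$, the $E_i$ are omitted. Any further layers approximate the identity. All exact maps in this composition have $C^4$ norms at most $e^{CX}$ near the relevant ranges. By the chain rule, the total $C^3$ error is at most $e^{CX-X^2}\le\eta$.

After consecutive affine maps are merged, the weights are at most $\exp(X^C)$. The width is at most $C(n+1)^D$, where $n$ is the largest degree of $\hat\xi,\pi,\psi_i$. We have $n\le X$ in general and $n\le\eta^{-C}$ if $a$ is a polynomial. Unused neurons receive zero weights. This proves Theorem \ref{th:exist}.\qed

\section{Proofs of the Energy-Norm Estimates}\label{app:error}

\begin{proof}[Proof of Theorem \ref{th:apost}]
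The function $\N_{int,p}$ is Lipschitz and vanishes on the lateral faces. By \eqref{eq:V} and the one-dimensional Hardy inequality,
\begin{equation}\label{eq:hardy}
\|\N_{res,p}\|\le\sum_i\Big(\Big\|\frac{\N_{int,p}}{x_i}\Big\|+\Big\|\frac{\N_{int,p}}{1-x_i}\Big\|\Big)\le4\sqrt d\,\|\nabla\N_{int,p}\| .
\end{equation}
Reflect $\N_{\Gamma,p}$ evenly about $t=1$. This gives a Lipschitz function $\beta$ on the boundary of the box $\Omega_s\times(0,2)$. With $z_0$ the centre of the box, put $G(z_0+r(z-z_0))=r\beta(z)$ for $z$ on the boundary and $0\le r\le1$. Then $G=\N_{\Gamma,p}$ on $\Gamma$. Integration over the pyramids with apex $z_0$ gives $\|G\|_{H^1(\Omega)}\le C\|\N_{\Gamma,p}\|_{H^1(\Gamma)}$.

Let $\err=u_{N,p}-u$ and $w=\err-G$. Then $w$ vanishes on $\Gamma$ and $\Lop w=\N_{res,p}-\Lop G$ weakly. Test with $w$ and integrate the term $\mu w\,a\cdot\nabla w$ by parts. Young's inequality gives
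\[
\frac d{dt}\int_{\Omega_s}w^2+\eps\int_{\Omega_s}|\nabla w|^2\le C\int_{\Omega_s}\big(w^2+\N_{res,p}^2+G^2+G_t^2+|\nabla G|^2\big).
\]
By Gronwall's inequality and \eqref{eq:hardy},
\begin{equation}\label{eq:stab}
\|\err\|_E^2\le C\LC(p).
\end{equation}
Theorem \ref{th:gap} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:burgers}]
Put $R=\N_{res,p}$. The error $\err=v_p-u$ vanishes on $\Gamma$ and satisfies
\[
\err_t-\eps\Delta\err+\sum_i\partial_i\big(u\err+\tfrac12\err^2\big)=R .
\]
Testing with smooth approximations of $\operatorname{sign}\err$ gives the usual bound $\|\err(t)\|_{L^1(\Omega_s)}\le\|R\|_{L^1(\Omega)}\le\|R\|$. Next test with $\err$. The cubic term integrates to zero, and $|u|\le\max|\xi|$ by the maximum principle. Hence
\[
\eps\|\nabla\err\|^2\le C\eps^{-1}\|\err\|^2+\|R\|^2 .
\]
Nash's inequality and the $L^1$ bound give $\|\err\|^2\le\theta^2\|\nabla\err\|^2+C\theta^{-d}\|R\|^2$ for every $\theta>0$. Taking $\theta=c\eps$ with $c$ small, we obtain $\|\err\|_E^2\le C\eps^{-d-1}\|R\|^2$. Now use \eqref{eq:hardy}, and Theorem \ref{th:gap} for this residual with $\tau=\eta^2\eps^{d+1}$.
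\end{proof}

\section{Proofs for the Sampling Strategies}\label{app:sampling}

\begin{proof}[Proof of Theorem \ref{th:lower}]
For the first claim we may assume that $\Lambda$ is large, since $N\ge1$. By reliability, $\|u-v\|_E\le1$. Put $h=\Lambda^{-1/2}$, $m=\lfloor1/(6h)\rfloor$ and $s_\nu=(6\nu-3)h$ for $1\le\nu\le m$. The slabs $|x_1-s_\nu|<3h$ are disjoint. Define
\[
\beta_\nu=\tanh\big(\tfrac\Lambda2(x_1-s_\nu+h)\big)-\tanh\big(\tfrac\Lambda2(x_1-s_\nu-h)\big),\qquad g_\nu=\Lambda\tanh^{\circ(H-1)}(\beta_\nu),
\]
where the superscript denotes iteration. Then $v+g_\nu$ is a network from $\PP(H,W+2,\Lambda)$. Outside the $\nu$th slab, $g_\nu$ and its derivatives up to order three are bounded by $C\Lambda^4e^{-2\sqrt\Lambda}\le e^{-\sqrt\Lambda}$. For $|x_1-s_\nu|\le h$ we have $g_\nu\ge c\Lambda$. Hence $\|g_\nu\|\ge c\Lambda^{3/4}>2$, and $\|u-v-g_\nu\|_E>1$.

Run the scheme on $v$ with exact values. It visits at most $N$ slabs, so some slab $\nu$ is visited with probability at most $N/m$. Now run it on $v+g_\nu$, and report the values of $v$ at all points outside that slab. These are admissible answers, and the two runs agree unless the slab is visited. Thus $v+g_\nu$ is accepted with probability at least $3/4-N/m$. Reliability forces $N\ge m/2\ge c\sqrt\Lambda$.

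For the second claim, put $\Pi=\prod_i(1-e^{-(1-x_i)/\eps})$ and $w=c_1tx_1\cdots x_d\,\Pi$. Since $(a\cdot\nabla-\eps\Delta)\Pi=0$ and $\eps|\nabla\Pi|\le C$, we have $\Lop w\le1$ for a small constant $c_1>0$. Also $w=0$ on $\Gamma$, so $u\ge w$ by the maximum principle. Hence $u\ge c$ when $x_1=1-\eps$, $x_2,\dots,x_d\in[1/4,1/2]$ and $t\ge1/2$. As $u=0$ at $x_1=1$, the Cauchy--Schwarz inequality gives $\sqrt\eps\,\|\nabla u\|\ge2c_0$ for some $c_0>0$. If $\|u-v\|_E\le c_0$, then
\[
c_0\eps^{-1/2}\le\|\nabla v\|\le C(W\Lambda)^{H+1}\le C'(WN^2)^{H+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sampler}]
Consider one term $\int_\Omega\N^2$ of the loss; terms on faces are treated in the same way. Write $\langle q\rangle=\sqrt{1+q^2}$. On $\Omega$ we have $|q_i|\le e^\ell$, so $|\operatorname{arsinh}q_i|\le\ell+1$. By the change of variables $s_i=\operatorname{arsinh}q_i(z)$, the kept points have sub-probability density $\varrho$ on $\Omega_\ell$.

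Fix $z\in\Omega_\ell$ and choose $I$ that maximizes $J_I(z)$. The functions $e^\ell z_i$ show that $J_I(z)\ge c$. Put $\theta=cB^{1-H}$ with $c$ small, and define the complex box
\[
\mathcal B=\{z'\in\mathbb C^D:\ |q_i(z')-q_i(z)|\le\theta\langle q_i(z)\rangle\text{ for }i\in I\}.
\]
By Cramer's rule and maximality, every vector $\nabla_zq_l/\langle q_l(z)\rangle$ is a combination of those with index in $I$, with coefficients in $[-1,1]$. Hence
\begin{equation}\label{eq:box}
|q_l(z')-q_l(z)|\le D\theta\langle q_l(z)\rangle\qquad\text{for all }l\text{ and all }z'\in\mathcal B .
\end{equation}
For the $2D$ face functions, \eqref{eq:box} gives $|z_i'-z_i|\le2D\theta\min(z_i,1-z_i)$. So the real points of $\mathcal B$ lie in $\Omega$, and the data, $\V$ and $\nabla\V$ are holomorphic and uniformly bounded on $\mathcal B$.

If $q$ is real and $|q'-q|\le\langle q\rangle/4$, then $|\cosh q'|^2\ge ce^{|q|}$. By \eqref{eq:box}, the outputs of the first layer therefore vary by at most $C\theta$ on $\mathcal B$. Since $\tanh$ is $2$-Lipschitz on the strip $|\operatorname{Im}s|\le1/2$, the outputs of layer $l$ vary by at most $C\theta(2B)^{l-1}\le1/2$. Thus all hidden outputs are holomorphic and bounded by $2$ on $\mathcal B$. By the polynomial representation in the proof of Theorem \ref{th:gap}, $\N$ is holomorphic there and bounded by $(W\Lambda)^C\le e^\ell$.

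Let $\mathcal B_0$ be the set of real points of the box with $\theta/2$ in place of $\theta$. Its volume is $\theta^D/J_I(z)$. On $\mathcal B_0$, the function $\N$ is within $e^{-\ell}$ of a Taylor polynomial $\pi$ of degree $n\le C\ell$ in each of the coordinates $q_i$, $i\in I$. The Legendre polynomials satisfy $(2j+1)P_j(0)^2\le C$, so $\pi(z)^2$ is at most $(Cn)^D$ times the mean of $\pi^2$ over $\mathcal B_0$. Therefore
\[
\N(z)^2\le C\ell^D\Big(\theta^{-D}J_I(z)\int_\Omega\N^2+e^{-2\ell}\Big).
\]
Put $Z=\LC(p)+\tau$ and $\mathcal K=C(WB^{H-1}\ell^2)^D$. Dividing by $\varrho(z)\ge cJ_I(z)(W\ell)^{-D}$ gives $\N^2/\varrho\le\mathcal KZ$ on $\Omega_\ell$.

The estimate of this term is thus an average of $N$ independent variables in $[0,\mathcal KZ]$, with mean $\int_{\Omega_\ell}\N^2\le Z$ and variance at most $\mathcal KZ^2$. By Bernstein's inequality and a union bound over the terms of the loss, the total deviation from the mean is at most $Z/2$ with probability at least $1-\delta$. The omitted boundary strips contribute at most $(W\Lambda)^Ce^{-\ell}\le\tau/2$. This proves the first inequality, and the second follows from \eqref{eq:stab}.
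\end{proof}

\end{document}
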